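\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist[enumerate]{label=\arabic*.}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}\ }

\title[Smoothness Thresholds for Bayesian Conditional Moment Models]{Smoothness Thresholds for Semiparametric Bayesian Inference in Conditional Moment Equality Models}
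\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
\citet{walker} derives a posterior for the parameter of a conditional moment equality model from a nonparametric posterior for the conditional density. His Bernstein--von Mises theorem (BvM) assumes three $o(n^{-1/4})$ nuisance rates, one of them in the supremum norm. I show that a single mean-square product rate can replace them. For the Mat\'ern priors of that paper, I then prove the BvM in total variation when the prior smoothness $\alpha$ exceeds both $d/6$ and $(d_z-d_w)/2$, and the log density and efficient influence function have smoothness above $\alpha/2+d/4$. Here $d_w$ and $d_z$ are the dimensions of the outcome and the conditioning variable, and $d=d_w+d_z$. This range reaches below $d/2$, where the usual contraction rate for the density is slower than $n^{-1/4}$. Given $\alpha>d/6$, the other two inequalities are also necessary for the BvM to hold across the smoothness class. With $d_w=d_z=2$, the requirement on the prior falls from about $\alpha>6.53$ to $\alpha>2/3$.
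\end{abstract}
\maketitle

\section{Introduction}
\subsection{Overview}
Instrumental variables regressions, Euler equations, and demand systems all determine a finite-dimensional parameter $\gamma$ through a restriction $E[g(W,Z,\gamma)|Z]=0$, with $W\in\mathbb{R}^{d_w}$ and $Z\in\mathbb{R}^{d_z}$. \citet{walker} gives a fully Bayesian treatment of such models. He places a nonparametric prior on the density of $W$ given $Z$ and reports the implied posterior of a minimum distance estimand. His main result, Theorem 2, is a Bernstein--von Mises theorem (BvM): this posterior converges weakly to a normal law whose variance is the \citet{chamberlain} efficiency bound.

That theorem asks the conditional moments, their Jacobian, and their second moments each to converge at rate $o(n^{-1/4})$, the last uniformly over the observations. These conditions are costly. Let $d=d_w+d_z$. For a Mat\'ern Gaussian process (GP) prior of smoothness $\alpha$ and a true log density of smoothness $\alpha_0$, Walker's verification requires, among other things,
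\begin{equation}\label{eq:old}
\frac{\min\{\alpha,\alpha_0\}}{2\alpha+d}>\frac14+\frac{d_z}{2\alpha+d_z}.
\end{equation}
His application has $d_w=d_z=2$, so \eqref{eq:old} forces $\alpha>(5+\sqrt{65})/2\approx6.53$, while the reported estimates use $\alpha=5/2$. Optimal supremum norm rates would remove only part of the cost. An argument that passes through the density rate $n^{-\min\{\alpha,\alpha_0\}/(2\alpha+d)}$ needs $\alpha>d/2$ and $\alpha_0>d/2$ to reach $o(n^{-1/4})$.

I improve the theorem in three ways, keeping the same estimand and the same priors. The first is a general BvM under weaker hypotheses (Theorem \ref{thm:bvm}). The three rates are replaced by mean-square consistency and one product rate. No convergence in the supremum norm is used.

The second, and main, result is a BvM for Mat\'ern priors below the $d/2$ barrier (Theorem \ref{thm:gp}). If the log density and the efficient influence function both have smoothness $\alpha_0$, it suffices that
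\begin{equation}\label{eq:new}
\alpha>\frac d6,\qquad \alpha>\frac{d_z-d_w}{2},\qquad \alpha_0>\frac\alpha2+\frac d4 .
\end{equation}
The convergence is also strengthened from the bounded Lipschitz metric to total variation. The gain comes from the fact that the estimand sees the density only through integrals over $w$. I show that these integrals can converge faster than the density does (Proposition \ref{prop:rate}).

The third result is a converse (Theorem \ref{thm:sharp}). If $\alpha>d/6$ and either of the other inequalities in \eqref{eq:new} fails, even with equality, then the BvM fails in a correctly specified linear model. The region of validity is therefore determined exactly for $\alpha>d/6$. I do not settle the case $\alpha\le d/6$.

\subsection{Literature}
The closest paper is \citet{walker}, from which I take the estimand, the priors, and the plan of linearizing the estimand. His estimand builds on \citet{aichen} and \citet{hansenlee}. Other BvMs for conditional moments concern different objects. \citet{css} use an exponentially tilted empirical likelihood built from a growing set of unconditional moments, and \citet{kato} and \citet{kankanala} study quasi-posteriors.

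A second literature concerns semiparametric BvMs. The prior invariance condition, and the device of shifting a Gaussian prior along an approximation to the efficient direction, come from \citet{castillo}, \citet{rr}, and \citet{cr}. \citet{rosa} develops an alternative based on Stein's method and applies it to white noise and histogram models. \citet{rayvdv}, \citet{bly}, and \citet{yiu} relax regularity conditions by adjusting the prior or correcting the posterior. No adjustment is made here.

A third literature is frequentist. \citet{newey} shows that estimated optimal instruments need not converge quickly, and product rates are standard for orthogonal moments \citep{dml}. Theorem \ref{thm:rep} is a posterior version of these ideas. The threshold $(d_z-d_w)/2$ is a counterpart of many-instrument bias \citep{bekker,donaldnewey}.

Finally, my proof compares the posterior with a Gaussian measure through a log-Sobolev inequality. \citet{kgb} use this comparison for finite-dimensional Laplace approximations. \citet{huggins} use a related Fisher divergence for GPs, and \citet{sp} study Gaussian approximation in terms of effective dimension. Log-concavity of logistic GP posteriors is well known; see, for example, \citet{paulin}. In my argument the divergence between the two measures need only be $o(\sqrt n)$.

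\subsection{Outline}
Section \ref{sec:frame} recalls the framework. Section \ref{sec:bvm} gives the general BvM, Section \ref{sec:gp} treats GP priors, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Bayesian Inference Framework}\label{sec:frame}
\subsection{The Estimand and Its Posterior}
The analysis conditions on the \emph{design}, meaning the realization $\{z_i\}_{i\ge1}$ of $\{Z_i\}_{i\ge1}$. A prior $\Pi$ on conditional densities $p$ and the likelihood $\mathcal L_n(p)=\prod_{i=1}^np(W_i|z_i)$ give a posterior $\Pi(\cdot|W^{(n)})$. Write
\[
m(z,\gamma)=E_p[g(W,z,\gamma)|z],\qquad \Sigma(z,\gamma)=E_p[g(W,z,\gamma)g(W,z,\gamma)'|z],
\]
and let $M(z,\gamma)$ be the Jacobian of $m$ in $\gamma$. The criterion is
\[
Q_n(\gamma,\tilde\gamma,p)=\frac1n\sum_{i=1}^nm(z_i,\gamma)'\Sigma^{-1}(z_i,\tilde\gamma)m(z_i,\gamma).
\]
Starting from any $\gamma_{n,0}\in\Gamma$, let $\gamma_{n,j+1}$ minimize $Q_n(\cdot,\gamma_{n,j},p)$ over $\Gamma$. The estimand is $\gamma_n=\gamma_n(p)=\lim_j\gamma_{n,j}$. If the limit is undefined, set $\gamma_n$ to a fixed element of $\Gamma$. As in Walker's Assumptions 1--3, I maintain that Bayes' formula is well defined and that $p\mapsto\gamma_n$ is measurable.

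\subsection{Gaussian Process Priors}\label{sec:prior}
Let $\{f_\theta:\theta\in\Theta\}$ be a parametric family of conditional densities. Let $F_{\theta,z}(w)\in[0,1]^{d_w}$ be the vector whose $j$th entry is the distribution function of the $j$th coordinate of $W$, given the earlier coordinates and $z$, under $f_\theta$. For $z\in[0,1]^{d_z}$ and a continuous $B:[0,1]^d\to\mathbb R$, put
\[
p_{\theta,B}(w|z)=f_\theta(w|z)\frac{\exp B(F_{\theta,z}(w),z)}{\int_{[0,1]^{d_w}}\exp B(u,z)\,du}.
\]
Let $\nu$ be the law on $C([0,1]^d)$ of the Mat\'ern process of smoothness $\alpha>0$. This is the centered stationary GP with spectral density $(1+|\lambda|^2)^{-s}$, where
\[
s=\alpha+d/2 .
\]
Its paths are H\"older of every order below $\alpha$, and its reproducing kernel Hilbert space $\HH$ is the Sobolev space $H^s([0,1]^d)$ with an equivalent norm \citep{vvvz}. Following Walker's Assumption 14, $\theta$ and $B$ are independent under the prior, $\theta\sim\Pi_\Theta$, and $B$ has law $\nu$ conditioned on $\|B\|_\infty\le R$ for a fixed $R>0$.

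\section{Semiparametric Bernstein--von Mises Theorem}\label{sec:bvm}
\subsection{Assumptions about the Data-Generating Process}
Let $|\cdot|$ be the Euclidean or operator norm, and let $\|f\|_n^2=n^{-1}\sum_i|f(z_i)|^2$. A subscript $0$ marks quantities computed under the true density $p_0$. Convergence in probability refers to the law $P_0^{(n)}$ of $W^{(n)}$ given the design.

\begin{assumption}\label{as:dgp}\leavevmode
\begin{enumerate}
\item The pairs $(W_i,Z_i)$ are i.i.d., with conditional density $p_0$.
\item $\Gamma\subset\mathbb R^{d_\gamma}$ is compact, and $m_0(\cdot,\gamma_0)=0$ for an interior point $\gamma_0$. For almost every design and every $\rho>0$, $\liminf_n\inf_{\gamma\in\Gamma:|\gamma-\gamma_0|\ge\rho}\|m_0(\cdot,\gamma)\|_n>0$.
\item $M_0(z)=M_0(z,\gamma_0)$ exists and is bounded. The eigenvalues of $\Sigma_0(z,\gamma)$ are bounded away from zero and infinity over $(z,\gamma)$.
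\item With $\Sigma_0(z)=\Sigma_0(z,\gamma_0)$, the matrix $V_0=E[M_0(Z)'\Sigma_0^{-1}(Z)M_0(Z)]$ is positive definite.
\end{enumerate}
\end{assumption}
Walker's Assumptions 4--9 imply Assumption \ref{as:dgp}. The efficient influence function is
\[
\chi_0(w,z)=-V_0^{-1}M_0(z)'\Sigma_0^{-1}(z)g(w,z,\gamma_0),
\]
and $V_0^{-1}$ is the efficiency bound. Define
\[
\Delta_n=\frac1{\sqrt n}\sum_{i=1}^n\chi_0(W_i,z_i),\qquad T_n(p)=\frac1{\sqrt n}\sum_{i=1}^nE_p[\chi_0|z_i],\qquad D_n=T_n-\Delta_n,
\]
and let $\hat\gamma_n=\gamma_0+\Delta_n/\sqrt n$.

\subsection{Assumptions about the Prior}
Only two nuisance errors need a rate, and both are evaluated at $\gamma_0$:
\[
r_1(p)=\|m(\cdot,\gamma_0)\|_n,\qquad r_2(p)=\|M(\cdot,\gamma_0)-M_0\|_n+\|\Sigma(\cdot,\gamma_0)-\Sigma_0\|_n .
\]
\begin{definition}\label{def:reg}
Sets $\PP_n$ of conditional densities are \emph{regular} if there are a ball $\Gamma_0\subset\Gamma$ centered at $\gamma_0$ and a constant $C$ such that the following hold for large $n$, uniformly over $p\in\PP_n$.
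\begin{enumerate}[label=(\alph*)]
\item $Q_n(\cdot,\tilde\gamma,p)$ attains its minimum for each $\tilde\gamma\in\Gamma$. On $\Gamma_0$, each $m(z_i,\cdot)$ is twice and each $\Sigma(z_i,\cdot)$ is once continuously differentiable, with $\|\partial_\gamma M(\cdot,\gamma)\|_n\le C$ and $\max_i|\partial_\gamma\Sigma(z_i,\gamma)|\le C$.
\item The eigenvalues of $\Sigma(z_i,\gamma)$ lie in $[1/C,C]$ for $i\le n$ and $\gamma\in\Gamma$.
\item $\sup_{\gamma\in\Gamma}\|m(\cdot,\gamma)-m_0(\cdot,\gamma)\|_n\to0$ and $r_2(p)\to0$.
\end{enumerate}
\end{definition}
\begin{assumption}\label{as:post}
For almost every design, there are regular sets $\PP_n$ such that $\Pi(\PP_n|W^{(n)})\to1$ in probability and $\sup_{p\in\PP_n}\sqrt n\,r_1(p)r_2(p)\to0$.
\end{assumption}
Walker's Assumption 10 implies Assumption \ref{as:post} with the same sets; in particular, his supremum norm rate gives (b) by Weyl's inequality. Assumption \ref{as:post} allows $M$ and $\Sigma$ to converge slowly if $m(\cdot,\gamma_0)$ converges quickly. It asks for no rate away from $\gamma_0$.

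\subsection{Bernstein--von Mises Theorem}
I begin with a deterministic expansion of the estimand.
\begin{theorem}\label{thm:rep}
Let Assumption \ref{as:dgp} hold. For almost every design and all regular sets $\PP_n$, the iteration defining $\gamma_n$ converges on $\PP_n$ for large $n$. Uniformly over $\PP_n$, $\gamma_n\to\gamma_0$ and
\[
|\sqrt n(\gamma_n-\gamma_0)-T_n(p)|\le o(1)\,|T_n(p)|+O(1)\sqrt n\,r_1(p)r_2(p).
\]
\end{theorem}
The first error term is negligible once $T_n$ is tight under the posterior. This is why individual rates are unnecessary. Let $d_{BL}$ and $d_{TV}$ denote the bounded Lipschitz and total variation distances.

\begin{theorem}\label{thm:bvm}
Let Assumptions \ref{as:dgp} and \ref{as:post} hold. For almost every design,
\begin{equation}\label{eq:bvm}
d_{BL}\Big(\Pi\big(\sqrt n(\gamma_n-\hat\gamma_n)\in\cdot\,\big|W^{(n)}\big),\ \NN(0,V_0^{-1})\Big)\to0\quad\text{in probability}
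\end{equation}
if and only if the same holds with $D_n$ in place of $\sqrt n(\gamma_n-\hat\gamma_n)$. In particular, \eqref{eq:bvm} holds if, for all $t$ near zero, $\sup_{\PP_n}\max_iE_p[e^{|t'\chi_0|}|z_i]=O(1)$ and
\begin{equation}\label{eq:inv}
\frac{\int_{\PP_n}\mathcal L_n(p_t)\,d\Pi(p)}{\int_{\PP_n}\mathcal L_n(p)\,d\Pi(p)}\to1\quad\text{in probability},
\end{equation}
where $p_t(\cdot|z)$ is the density proportional to $p(\cdot|z)\exp(-t'\chi_0(\cdot,z)/\sqrt n)$.
\end{theorem}
The last two conditions are Walker's Assumption 10.3(f) and his prior invariance condition, so Theorem \ref{thm:bvm} contains his Theorem 2.

\section{The Bernstein--von Mises Theorem with GPs}\label{sec:gp}
\subsection{Setup and Assumptions}
The prior is now that of Section \ref{sec:prior}, with an arbitrary probability measure $\Pi_\Theta$. Let $C^t$ be the H\"older--Zygmund space $B^t_{\infty,\infty}$ on $[0,1]^d$. It equals the classical H\"older space for noninteger $t$ and contains it for integer $t$. In the coordinates $u=F_{\theta,z}(w)$, define
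\[
b_\theta(u,z)=\log\frac{p_0(w|z)}{f_\theta(w|z)},\qquad \chi_\theta(u,z)=\chi_0(w,z).
\]
\begin{assumption}\label{as:g}
1. $W$ takes values in a compact set $\mathcal W$. 2. $Z$ has a density on $\mathcal Z=[0,1]^{d_z}$ that is bounded away from zero and infinity. 3. $g$ is continuous on $\mathcal W\times\mathcal Z\times\Gamma$, and for $\gamma$ near $\gamma_0$ it has two derivatives in $\gamma$ that are continuous in all arguments.
\end{assumption}
\begin{assumption}\label{as:base}
1. $\Theta\subset\mathbb R^{d_\theta}$ is compact. 2. $f_\theta$ is positive and continuous, and $F_{\theta,z}$ is a bijection from $\mathcal W$ to $[0,1]^{d_w}$. 3. $\|\log f_\theta-\log f_{\tilde\theta}\|_\infty\le C|\theta-\tilde\theta|$ for a constant $C$.
\end{assumption}
\begin{assumption}\label{as:smooth}
$\sup_\theta\|b_\theta\|_\infty<R$. For some $\alpha_0,\beta>0$, $\sup_\theta\|b_\theta\|_{C^{\alpha_0}}<\infty$ and $\sup_\theta\|\chi_\theta\|_{C^\beta}<\infty$.
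\end{assumption}
These conditions are drawn from Walker's Assumptions 11--14 and his Mat\'ern example. The one tightening is that the bound by the arbitrary constant $R$ is strict. I do not need his Sobolev conditions, his separate smoothness conditions on $f_\theta$ and $F_{\theta,z}$, or the empirical process condition in his Proposition 3.

\subsection{Convergence of the Conditional Moments}
Set
\begin{equation}\label{eq:rates}
L=\lceil n^{1/(2s)}\rceil,\qquad \kappa_n=(L^{d_z}/n)^{1/2},\qquad \eps_n=L^{-2\alpha}\log^2n+L^{-\alpha_0}.
\end{equation}
In this notation the usual Hellinger contraction rate is $L^{-\alpha}+L^{-\alpha_0}$, and $L^{-\alpha}\asymp(L^d/n)^{1/2}$.
\begin{proposition}\label{prop:rate}
Let Assumptions \ref{as:dgp} and \ref{as:g}--\ref{as:smooth} hold with $\alpha_0<s$, and let $f(w,z)$ be bounded and measurable. For almost every design and every $C_n\to\infty$,
\[
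\Pi\Big(\big\|E_p[f|\cdot]-E_{p_0}[f|\cdot]\big\|_n>C_n(\kappa_n\log n+\eps_n)\,\Big|\,W^{(n)}\Big)\to0\quad\text{in probability}.
\]
\end{proposition}
Integrating over $w$ reduces the effective dimension from $L^d$ to $L^{d_z}$. The fluctuation $L^{-\alpha}$ of the density enters only through its square.

\subsection{Main Result}
\begin{theorem}\label{thm:gp}
Let Assumptions \ref{as:dgp} and \ref{as:g}--\ref{as:smooth} hold, and suppose that
\begin{equation}\label{eq:cond}
\alpha>\max\Big\{\frac d6,\frac{d_z-d_w}2\Big\},\qquad \alpha_0>\frac\alpha2+\frac d4,\qquad \beta+\min\{\alpha_0,2\alpha\}>\alpha+\frac d2 .
\end{equation}
Then, for almost every design,
\[
d_{TV}\Big(\Pi\big(\sqrt n(\gamma_n-\hat\gamma_n)\in\cdot\,\big|W^{(n)}\big),\ \NN(0,V_0^{-1})\Big)\to0\quad\text{in probability}.
\]
\end{theorem}
The first two conditions in \eqref{eq:cond} make the rate in Proposition \ref{prop:rate} $o(n^{-1/4})$. They imply the third whenever $\beta\ge\alpha/2+d/4$. The next result is the converse.

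\begin{theorem}\label{thm:sharp}
Let $\alpha>d/6$ and $\alpha_0>0$. Suppose that $\alpha\le(d_z-d_w)/2$ or that $\alpha_0\le\alpha/2+d/4$. Let $\mathcal W=[0,1]^{d_w}$, and let $\{f_\theta\}$ consist of the uniform density. Then there are a data distribution and a scalar $g$, affine in a scalar $\gamma$, such that Assumptions \ref{as:dgp} and \ref{as:g}--\ref{as:smooth} hold with $\beta=\alpha_0$, but \eqref{eq:bvm} fails on a non-null set of designs.
\end{theorem}
Theorems \ref{thm:gp} and \ref{thm:sharp} together give the following.
\begin{corollary}
Fix $\alpha>d/6$ and $\beta=\alpha_0>0$. The BvM holds for every model satisfying Assumptions \ref{as:dgp} and \ref{as:g}--\ref{as:smooth} if and only if
\[
d_z<\alpha+d/2<2\alpha_0 .
\]
This is so whether convergence is measured by $d_{BL}$ or by $d_{TV}$.
\end{corollary}

\subsection{Comments about the BvM}
First, the inequality $d_z<\alpha+d/2$ says that $L^{d_z}=o(\sqrt n)$. Although the procedure never selects unconditional moments, it faces the same restriction as two-stage least squares with $L^{d_z}$ instruments. When $d_z\ge2d_w$, this inequality already implies $\alpha>d/6$.

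Second, when $\beta=\alpha_0$, some $\alpha$ satisfies \eqref{eq:cond} as soon as $\alpha_0>\max\{d/3,d_z/2\}$. This bound is always below $d/2$. The uncorrected posterior can therefore be efficient at smoothness levels for which the minimax rate $n^{-\alpha_0/(2\alpha_0+d)}$ for the density is slower than $n^{-1/4}$.

Third, the proofs of Walker's Corollaries 1 and 2 use only \eqref{eq:bvm}. Efficiency of posterior medians, asymptotic validity of equitailed credible intervals, and the unconditional BvM thus extend to the range \eqref{eq:cond}.

\begin{example}
Let $d_w=d_z=2$. Theorem \ref{thm:gp} applies if $\alpha>2/3$ and $\min\{\alpha_0,\beta\}>\alpha/2+1$. Walker's gasoline demand application and its sensitivity analysis use $\alpha\in\{3/2,5/2,7/2,9/2\}$. All four values satisfy $\alpha>2/3$, and none satisfies \eqref{eq:old}. Like his theory, mine concerns the exact posterior on a compact $\mathcal W$ and does not cover the numerical implementation.
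\end{example}

\section{Conclusion and Extensions}\label{sec:conc}
The posterior for a conditional moment estimand can be efficient even when the density is hard to learn. For Mat\'ern priors with $\alpha>d/6$, what matters is the effective number of instruments and the smoothing bias.

Two questions remain. The restriction $\alpha>d/6$ comes from the quadratic error in my Gaussian comparison, and I do not know whether it is needed when $d_z<2d_w$. Also, the proof uses the truncation $\|B\|_\infty\le R$ to obtain uniform curvature of the log likelihood, so untruncated priors would need a further argument.

\appendix
\section{Proofs of Theorems \ref{thm:rep} and \ref{thm:bvm}}
Fix a design for which Assumption \ref{as:dgp}.2 holds and $n^{-1}\sum_i(M_0'\Sigma_0^{-1}M_0)(z_i)\to V_0$. Almost every design qualifies.

\begin{proof}[Proof of Theorem \ref{thm:rep}]
Step 1 localizes the minimizers, Step 2 differentiates the first-order condition, and Step 3 solves it. All bounds are uniform over $\PP_n$.

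\step1 Let $q$ minimize $Q_n(\cdot,\tilde\gamma,p)$. By Definition \ref{def:reg}(b),
\[
\|m(\cdot,q)\|_n^2\lesssim Q_n(q,\tilde\gamma,p)\le Q_n(\gamma_0,\tilde\gamma,p)\lesssim r_1^2 .
\]
By (c), $r_1\to0$ and hence $\|m_0(\cdot,q)\|_n\to0$. Assumption \ref{as:dgp}.2 gives $q\to\gamma_0$, uniformly in $\tilde\gamma\in\Gamma$.

\step2 Let $N_n$ be any closed balls centered at $\gamma_0$ with radii tending to zero, and put
\[
\Psi(\gamma,\tilde\gamma)=\frac1n\sum_iM(z_i,\gamma)'\Sigma^{-1}(z_i,\tilde\gamma)m(z_i,\gamma),\qquad \bar\Psi(\gamma)=\Psi(\gamma,\gamma).
\]
Integrate the derivative bounds in (a) along segments and use (c). This shows that $\|M(\cdot,\gamma)-M_0\|_n$, $\|\Sigma(\cdot,\gamma)-\Sigma_0\|_n$, and $\|m(\cdot,\gamma)\|_n$ tend to zero uniformly on $N_n$. When $\Psi$ is differentiated, every term in which the derivative falls on $M$ or $\Sigma^{-1}$ is $O(\|m(\cdot,\gamma)\|_n)$, by the Cauchy--Schwarz inequality. The remaining term is $n^{-1}\sum_iM'\Sigma^{-1}M$. Replacing first $M$ by the bounded $M_0$, and then $\Sigma^{-1}$ by $\Sigma_0^{-1}$, changes it by $o(1)$. Thus
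\begin{equation}\label{eq:deriv}
\partial_\gamma\Psi=V_0+o(1),\qquad \partial_{\tilde\gamma}\Psi=o(1)\qquad\text{uniformly on }N_n\times N_n .
\end{equation}

\step3 Choose $N_n$ so that its interior contains all minimizers from Step 1. Then $\Psi(\gamma_{n,j+1},\gamma_{n,j})=0$ for $j\ge1$. Subtracting consecutive equations and using \eqref{eq:deriv} gives
\[
|\gamma_{n,j+2}-\gamma_{n,j+1}|\le o(1)|\gamma_{n,j+1}-\gamma_{n,j}|,
\]
so the iteration converges. Its limit $\gamma_n$ is a zero of $\bar\Psi$, and by \eqref{eq:deriv} it is the only zero in $N_n$. Moreover,
\[
0=\bar\Psi(\gamma_0)+(V_0+o(1))(\gamma_n-\gamma_0).
\]
At $\gamma_0$, the difference $M'\Sigma^{-1}-M_0'\Sigma_0^{-1}=(M-M_0)'\Sigma^{-1}+M_0'\Sigma^{-1}(\Sigma_0-\Sigma)\Sigma_0^{-1}$ has $\|\cdot\|_n$ norm $O(r_2)$. Hence $\sqrt n\bar\Psi(\gamma_0)=-V_0T_n+O(\sqrt n\,r_1r_2)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
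The sequence $\Delta_n$ is centered with bounded variance. If either $D_n$ or $\sqrt n(\gamma_n-\hat\gamma_n)$ is tight under the joint law of the data and a posterior draw, Theorem \ref{thm:rep} shows that $T_n$ is tight. The same theorem then shows that the two variables differ by $o_P(1)$. This proves the equivalence.

For the last claim I follow \citet{cr} and \citet{walker}. The exponential moment bound controls the third derivative of each cumulant generating function. So, uniformly on $\PP_n$,
\begin{align*}
\log\frac{\mathcal L_n(p)}{\mathcal L_n(p_t)}&=t'\Delta_n+\sum_i\log E_p\big[e^{-t'\chi_0/\sqrt n}\big|z_i\big]\\
&=-t'D_n+\frac1{2n}\sum_i\Var_p(t'\chi_0|z_i)+O(n^{-1/2}).
\end{align*}
Since $\Var_p(g|z)=\Sigma-mm'$ and $r_1,r_2\to0$, the average variance tends to $t'V_0^{-1}t$. By \eqref{eq:inv}, $E[e^{t'D_n}|W^{(n)},\PP_n]\to\exp(t'V_0^{-1}t/2)$ in probability for $t$ near zero. Convergence in probability of Laplace transforms near zero implies convergence in probability in $d_{BL}$ \citep[supplement, Lemma 1]{cr}. Finally, $\Pi(\PP_n|W^{(n)})\to1$ removes the conditioning on $\PP_n$.
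\end{proof}

\section{Technical Lemmas for GPs}\label{ap:lem}
Assumptions \ref{as:dgp} and \ref{as:g}--\ref{as:smooth} hold in this section, with $\alpha_0<s$. Statements are for large $n$. Constants in $\lesssim$ and all $o(1)$ terms are uniform in $\theta$ and in the data. I use standard facts about Gaussian measures, all in \citet{bogachev}: log-concavity, the Cameron--Martin formula, Fernique's theorem, Anderson's inequality, and the almost sure uniform convergence of expansions in an orthonormal basis of $\HH$.

\subsection{Notation}
Fix $\theta$, and write $b=b_\theta$ and $x_i=(F_{\theta,z_i}(W_i),z_i)$. Functions of $(w,z)$ are regarded as functions of $x=(u,z)$. Let $E_{B,i}$, $\Var_{B,i}$, and $\Cov_{B,i}$ refer to the density in $u$ proportional to $e^{B(u,z_i)}$, with $z=z_i$. The true law of $x_i$ corresponds to $B=b$. The posterior of $B$ given $\theta$ is
\[
\Pi_\theta(dB)\propto e^{\ell(B)}\mathbf 1_K(B)\,\nu(dB),\qquad \ell(B)=\sum_i\Big\{B(x_i)-\log\int e^{B(u,z_i)}du\Big\},
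\]
where $K=\{\|B\|_\infty\le R\}$. Its expectation is $E_\theta$. Fix $\eta>0$ with $\sup_\theta\|b_\theta\|_\infty\le R-3\eta$. Fix $a\in(0,\min\{\alpha,1\})$, and let $[\cdot]_a$ be the H\"older seminorm of order $a$. By Sobolev embedding, $\|h\|_\infty+[h]_a\lesssim\|h\|_\HH$.

Put $\bar h(z)=\int h(u,z)du$, $h^\circ=h-\bar h$, and $|h|_{k,i}=(\int|h^\circ(u,z_i)|^kdu)^{1/k}$. If $\|B\|_\infty\le R+1$, the densities above are bounded away from zero and infinity, so
\begin{equation}\label{eq:var}
\Var_{B,i}(h)\asymp|h|_{2,i}^2 .
\end{equation}
For $B\in K$ and $\delta=B-b$, the density ratio is
\[
e^{\delta^\circ}/E_{b,i}e^{\delta^\circ}=1+\delta-E_{b,i}\delta+O\big((\delta^\circ)^2+|\delta|_{2,i}^2\big).
\]
Integrating against $h^\circ$ gives, for bounded $h$,
\begin{equation}\label{eq:taylor}
\big|(E_{B,i}-E_{b,i})h-\Cov_{b,i}(h,\delta)\big|\lesssim\min\big\{\|h\|_\infty|\delta|_{2,i}^2,\ |h|_{2,i}|\delta|_{4,i}^2\big\}.
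\end{equation}
Define the score, the information, and a second inner product on $\HH$ by
\begin{gather*}
S(h)=\sum_i\{h(x_i)-E_{b,i}h\},\qquad \II(h,k)=\sum_i\Cov_{b,i}(h,k),\\
\langle h,k\rangle_A=\langle h,k\rangle_\HH+\II(h,k).
\end{gather*}
For a continuous linear functional $\lambda$ on $C([0,1]^d)$, let $\|\lambda\|_*=\sup\{\lambda(h):h\in\HH,\|h\|_A\le1\}$. Let $\HH_0$ be the linear span of the sections of the covariance function. It is dense in $\HH$. For $h\in\HH_0$, the functional $\langle\cdot,h\rangle_\HH$ is a finite combination of point evaluations, so it is defined and continuous on $C([0,1]^d)$.

I use one approximation fact. If $f\in C^t$ and $0<t<s$, there is $f^*\in\HH_0$ with
\begin{equation}\label{eq:approx}
\|f^*-f\|_\infty\lesssim L^{-t}\|f\|_{C^t},\qquad \|f^*\|_\HH\lesssim\sqrt n\,L^{-t}\|f\|_{C^t}.
\end{equation}
To see this, extend $f$ to a compactly supported element of $B^t_{\infty,\infty}(\mathbb R^d)$, which then also lies in $B^t_{2,\infty}$. Its $j$th Littlewood--Paley block is $O(2^{-jt})$ in both $L^\infty$ and $L^2$. Sum the blocks with $2^j\le L$, use $L^s\asymp\sqrt n$, and approximate the sum from $\HH_0$.

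\subsection{The Design}
\begin{lemma}\label{lem:design}
The following hold for almost every design.
\begin{enumerate}
\item Every ball of radius $1/L$ contains $O(nL^{-d_z})$ of $z_1,\dots,z_n$.
\item Uniformly over $v\in H^s(\mathcal Z)$, $\|v\|_{L^2}^2\lesssim\|v\|_n^2+o(n^{-1})\|v\|_{H^s}^2$.
\item For $h\in\HH$, $\max_i|h|_{2,i}\lesssim\kappa_n\|h\|_A$ and $\|h^\circ\|_\infty\lesssim L^{-\alpha}\|h\|_A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k\in\{d_z,d\}$, and partition $[0,1]^k$ into cubes $Q$ of side $1/L$. On the unit cube, $\|v\|_\infty+[v]_a\lesssim\|v\|_{L^2}+|v|_{H^s}$, where $|\cdot|_{H^s}$ is the top-order Sobolev--Slobodeckij seminorm. Rescale this inequality to each $Q$ and sum. Since the squared seminorm is superadditive and $L^{2s}\asymp n$,
\begin{equation}\label{eq:embed}
\sum_Q\Big(\sup_Qv^2+L^{-2a}[v]_{a,Q}^2\Big)\lesssim L^k\big(\|v\|_{L^2}^2+n^{-1}\|v\|_{H^s}^2\big).
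\end{equation}
Take $k=d_z$, and divide each $Q$ into cubes $q$ of side $1/(L\lceil\log n\rceil)$. Because $2s>d_z$, $n|q|$ grows at least as a positive power of $n$. By Chernoff's bound and the Borel--Cantelli lemma, almost surely for large $n$ every $q$ contains $\asymp n|q|$ design points. This proves Part 1. Comparing $v$ on each $q$ with its values at those points, and using \eqref{eq:embed}, gives
\[
\|v\|_{L^2}^2\lesssim\|v\|_n^2+(\log n)^{-2a}\big(\|v\|_{L^2}^2+n^{-1}\|v\|_{H^s}^2\big).
\]
Absorbing the $L^2$ term into the left side proves Part 2.

Extend $h\in\HH$ to $\mathbb R^d$. Plancherel's theorem gives $\int\|h(u,\cdot)\|_{H^s}^2du\lesssim\|h\|_\HH^2$, and hence $\|\bar h\|_{H^s}\lesssim\|h\|_\HH$. A function of $z$ alone has $\HH$ norm at most a constant times its $H^s(\mathcal Z)$ norm, as one sees by multiplying it by a smooth cutoff in $u$. So $\|h^\circ\|_\HH\lesssim\|h\|_\HH$. Apply Part 2 to $h^\circ(u,\cdot)$, integrate over $u$, and use \eqref{eq:var}. This yields $n\|h^\circ\|_{L^2}^2\lesssim\|h\|_A^2$. Now \eqref{eq:embed} with $k=d_z$, applied to $h^\circ(u,\cdot)$ and integrated over $u$, gives the first bound in Part 3. With $k=d$ it gives the second, since $L^d/n\asymp L^{-2\alpha}$.
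\end{proof}
From here on, the design satisfies Lemma \ref{lem:design} and the conditions at the start of Appendix A.

\subsection{Consequences of Log-Concavity}
Call $F:K\to\mathbb R$ \emph{$c$-Lipschitz} if it is bounded and continuous in the supremum norm, and $|F(B)-F(\tilde B)|\le c\|B-\tilde B\|_A$ whenever $B-\tilde B\in\HH$. A continuous linear $\lambda$ is $\|\lambda\|_*$-Lipschitz.
\begin{lemma}\label{lem:lc}\leavevmode
\begin{enumerate}
\item Let $\Phi$ be continuously Fr\'echet differentiable on $C([0,1]^d)$, with $\Phi$ and $D\Phi$ bounded on $K$. If $d\tilde\Pi\propto e^\Phi d\Pi_\theta$, then $\KL(\tilde\Pi\|\Pi_\theta)\lesssim E_{\tilde\Pi}\|D\Phi\|_*^2$.
\item If $F$ is $1$-Lipschitz, then $\log E_\theta e^{t(F-E_\theta F)}\lesssim t^2$ for all real $t$.
\item The function $\rho\mapsto\Pi_\theta(\|B\|_\infty\le\rho)$ is log-concave on $(0,R]$.
\end{enumerate}
\end{lemma}
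\begin{proof}
I use the following finite-dimensional facts. Let $\pi$ have density $e^{-U}$ on a convex subset of a Euclidean space, with $\nabla^2U\ge cI$ and $c>0$. Then $\KL(\tilde\pi\|\pi)\le(2c)^{-1}E_{\tilde\pi}|\nabla\log(d\tilde\pi/d\pi)|^2$, and $\log E_\pi e^{t(F-E_\pi F)}\le t^2/(2c)$ for $1$-Lipschitz $F$ \citep{be,bl}. Also, $\pi$ is a log-concave measure \citep{prekopa}.

Replace $\nu$ by the law of the first $N$ terms of its expansion in an orthonormal basis of $\HH$. On the span of these basis functions, the resulting posterior is supported on a convex set and has potential $\|B\|_\HH^2/2-\ell(B)$. By \eqref{eq:var}, the Hessian in direction $h$ is
\[
\|h\|_\HH^2+\sum_i\Var_{B,i}(h)\gtrsim\|h\|_A^2 .
\]
All three claims therefore hold for this measure, with constants free of $N$. In Part 1, restricting $D\Phi$ to a subspace can only reduce its dual norm.

Now let $N\to\infty$. The function $\rho\mapsto\nu(\|B\|_\infty\le\rho)$ is positive and log-concave on $(0,\infty)$, hence continuous, so spheres are $\nu$-null. Every integral involved thus has a bounded integrand that is continuous $\nu$-almost everywhere, and bounded convergence applies.
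\end{proof}

\subsection{A Gaussian Comparison}
Let $\xi\in\HH$ solve $\langle\xi,h\rangle_A=S(h)$ for all $h\in\HH$, and let $b^*$ approximate $b$ as in \eqref{eq:approx}. The natural center for a Gaussian approximation is $b^*+\xi$. The likelihood ignores functions of $z$ alone, however, so Lemma \ref{lem:design} does not keep this center inside $K$. I therefore subtract a smooth function of $z$.

Let $J=\lceil(\log n)^{2/a}\rceil$. Let $\phi\ge0$ be smooth and supported in $(-1,1)^{d_z}$, with integer translates summing to one. Set
\[
(\mathsf Ph)(z)=\sum_{k\in\{0,\dots,J\}^{d_z}}\phi(Jz-k)\,\bar h(k/J).
\]
Then $\|\bar h-\mathsf Ph\|_\infty\lesssim J^{-a}[h]_a$. With Lemma \ref{lem:design}.3 and direct differentiation,
\begin{equation}\label{eq:P}
\|h-\mathsf Ph\|_\infty\lesssim\frac{\|h\|_A}{\log^2n},\qquad \|\mathsf Ph\|_A=\|\mathsf Ph\|_\HH\lesssim J^{s+1}\|h\|_\infty .
\end{equation}

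Let $\FF$ be a family of bounded measurable functions and $\Lambda_0$ a family of continuous linear functionals. Both are chosen in the proofs below. They may depend on $n$ and $\theta$, but they are nonrandom and have bounded cardinality. Let $\Lambda$ consist of $\Lambda_0$ together with
\begin{itemize}
\item the functionals $h\mapsto h(x)$, $h^\circ(x)$, and $(h-\mathsf Ph)(x)$, for $x$ in a grid of mesh $n^{-3/a}$;
\item the functionals $\Cov_{b,i}(f,\cdot)$, $i\le n$, and their average over $i$, for $f\in\FF$.
\end{itemize}
Let $\EE_{n,\theta}$ be the event that $|\lambda(\xi)|\le\|\lambda\|_*\log n$ for all $\lambda\in\Lambda$ and $|S(f)|\le\sqrt n\|f\|_\infty\log n$ for all $f\in\FF$.

\begin{lemma}\label{lem:event}
$P_0^{(n)}(\EE_{n,\theta}^c)\le\exp(-\tfrac14\log^2n)$. On $\EE_{n,\theta}$, $\|\xi^\circ\|_\infty\lesssim L^{-\alpha}\log n$, and there is $\hat b=b^*+\xi+e\in\HH_0$ with
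\[
\|e\|_A\lesssim\sqrt n\,\eps_n,\qquad\|e^\circ\|_\infty\lesssim1/n,\qquad\|\hat b\|_\infty\le R-2\eta .
\]
\end{lemma}
\begin{proof}
If $k$ represents $\lambda$ in $\langle\cdot,\cdot\rangle_A$, then $\lambda(\xi)=S(k)$. This is a sum of independent centered terms with total variance $\II(k,k)\le\|\lambda\|_*^2$. Each term is bounded by $2\|k^\circ\|_\infty\lesssim L^{-\alpha}\|\lambda\|_*$. By Bernstein's inequality, the bound for $\lambda$ fails with probability at most $2\exp(-\frac13\log^2n)$. Hoeffding's inequality gives the same for $S(f)$. The number of constraints is polynomial in $n$, so a union bound proves the first claim.

Since $|S(h)|\le2n\|h\|_\infty$, we have $\|\xi\|_\infty+[\xi]_a\lesssim\|\xi\|_A\lesssim n$. Bounds on the grid therefore extend to the whole cube with error $O(Jn^{-2})$. By Lemma \ref{lem:design}.3 and \eqref{eq:P}, on $\EE_{n,\theta}$,
\[
\|\xi\|_\infty\lesssim\log n,\qquad\|\xi^\circ\|_\infty\lesssim L^{-\alpha}\log n,\qquad\|\xi-\mathsf P\xi\|_\infty\lesssim1/\log n .
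\]
Choose $\hat b\in\HH_0$ within $1/n$ of $b^*+\xi-\mathsf P\xi$ in $\|\cdot\|_A$. Then $\|\hat b-b\|_\infty\to0$. Also $\|e^\circ\|_\infty\lesssim1/n$, because $(\mathsf P\xi)^\circ=0$. By \eqref{eq:P}, $\|e\|_A$ is at most a power of $\log n$, whereas $\sqrt n\eps_n\gtrsim L^{s-\alpha_0}$.
\end{proof}

Let $X$ have law proportional to $e^{-\II(B,B)/2}\nu(dB)$. It is a centered Gaussian element with $\Var\lambda(X)=\|\lambda\|_*^2$. Let $G$ be the law of $\hat b+X$, and let $G_K=G(\cdot|K)$.

\begin{lemma}\label{lem:compare}
On $\EE_{n,\theta}$, $G(K)\gtrsim1$ and $\KL(G_K\|\Pi_\theta)\lesssim n\eps_n^2$. Furthermore:
\begin{enumerate}
\item If $F$ is $c$-Lipschitz, then $E_\theta|F-E_{G_K}F|\lesssim c\sqrt n\,\eps_n$.
\item For $0<\rho\le\eta$, $-\log\Pi_\theta(\|B\|_\infty\le R-\rho)\lesssim\rho\,n\eps_n^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Step 1 bounds the divergence, and Step 2 derives the two consequences.

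\step1 Let $K'=\{\|B\|_\infty\le R-\eta\}$. The covariance of $X$ is dominated by that of $\nu$, so Anderson's inequality gives
\begin{equation}\label{eq:mass}
G(K')\ge\Pr(\|X\|_\infty\le\eta)\ge\nu(\|B\|_\infty\le\eta)>0 .
\end{equation}
Under $G$,
\begin{equation}\label{eq:decomp}
B-b=X+\xi+e+(b^*-b).
\end{equation}
By Lemma \ref{lem:design}.3, $X^\circ(x)$ is normal with standard deviation $O(L^{-\alpha})$. Hence, by Lemma \ref{lem:event},
\begin{equation}\label{eq:four}
\max_iE_G|B-b|_{4,i}^4\lesssim L^{-4\alpha}\log^4n+L^{-4\alpha_0}\lesssim\eps_n^2 .
\end{equation}
By the Cameron--Martin formula, $dG_K\propto e^\Phi d\Pi_\theta$ with
\[
\Phi(B)=-\ell(B)-\tfrac12\II(B-\hat b,B-\hat b)+\langle B,\hat b\rangle_\HH .
\]
Now $D\ell(B)h=S(h)-\sum_i(E_{B,i}-E_{b,i})h$, and
\[
\langle\hat b,h\rangle_A=\langle b^*,h\rangle_\HH+\II(b^*,h)+S(h)+\langle e,h\rangle_A .
\]
The score cancels in $D\Phi$, leaving
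\begin{align*}
D\Phi(B)h={}&\sum_i\big\{(E_{B,i}-E_{b,i})h-\Cov_{b,i}(h,B-b)\big\}\\
&+\II(b^*-b,h)+\langle b^*,h\rangle_\HH+\langle e,h\rangle_A .
\end{align*}
The second line is $O(\sqrt n\eps_n\|h\|_A)$, by \eqref{eq:approx} and Lemma \ref{lem:event}. For $B\in K$, \eqref{eq:var} and \eqref{eq:taylor} bound the first line by a constant times $(\sum_i|B-b|_{4,i}^4)^{1/2}\|h\|_A$. By \eqref{eq:mass} and \eqref{eq:four}, $E_{G_K}\|D\Phi\|_*^2\lesssim n\eps_n^2$. Lemma \ref{lem:lc}.1 gives the bound on the divergence.

\step2 Take $c=1$. The entropy inequality and Lemma \ref{lem:lc}.2 give
\[
t(E_{G_K}F-E_\theta F)\le\KL(G_K\|\Pi_\theta)+\log E_\theta e^{t(F-E_\theta F)}\lesssim n\eps_n^2+t^2 .
\]
Set $t=\pm\sqrt n\eps_n$. Since also $E_\theta|F-E_\theta F|\lesssim1\lesssim\sqrt n\eps_n$, Part 1 follows.

By data processing, $\KL(G_K\|\Pi_\theta)\ge-G_K(K')\log\Pi_\theta(K')-\log2$. So \eqref{eq:mass} gives $-\log\Pi_\theta(K')\lesssim n\eps_n^2$. Since $\Pi_\theta(K)=1$, Lemma \ref{lem:lc}.3 yields $\Pi_\theta(\|B\|_\infty\le R-\rho)\ge\Pi_\theta(K')^{\rho/\eta}$. This is Part 2.
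\end{proof}

\begin{lemma}\label{lem:moments}
For $f\in\FF$, put $\mu(z_i)=(E_{B,i}-E_{b,i})f$. Let $\mathsf d(B)^2=n^{-1}\sum_i|B-b|_{2,i}^2$. On $\EE_{n,\theta}$,
\[
E_\theta\|\mu\|_n\lesssim\|f\|_\infty(\kappa_n\log n+\eps_n),\qquad E_\theta\Big|\frac1n\sum_i\mu(z_i)\Big|\lesssim\|f\|_\infty\eps_n,
\]
and $E_\theta\mathsf d(B)\to0$. Moreover, for any $\rho_n\to0$, the sets
\[
\{p_{\theta,B}:\theta\in\Theta,\ \|B\|_\infty\le R+1,\ \mathsf d(B)\le\rho_n\}
\]
are regular.
\end{lemma}
\begin{proof}
Take $\|f\|_\infty=1$. The derivative of $\mu(z_i)$ in direction $h$ is $\Cov_{B,i}(f,h)=O(|h|_{2,i})$. Hence $\|\mu\|_n$, $|n^{-1}\sum_i\mu(z_i)|$, and $\mathsf d$ are all $O(n^{-1/2})$-Lipschitz. By Lemma \ref{lem:compare}.1, it suffices to prove the three bounds under $G_K$, which is dominated by a constant times $G$.

The bound on $\mathsf d$ follows from \eqref{eq:four}. By \eqref{eq:taylor} and \eqref{eq:four}, replacing $\mu(z_i)$ by $\Cov_{b,i}(f,B-b)$ costs $O(\eps_n)$ in each of the other two bounds. Now insert \eqref{eq:decomp}. The terms $e$ and $b^*-b$ contribute $O(\eps_n)$. The functional $\Cov_{b,i}(f,\cdot)$ has dual norm $O(\kappa_n)$ by Lemma \ref{lem:design}.3, and its average over $i$ has dual norm $O(n^{-1/2})$. So $X+\xi$ contributes $O(\kappa_n\log n)$ to the first bound and $O(n^{-1/2}\log n)=O(\eps_n)$ to the second.

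For regularity, Definition \ref{def:reg}(a) follows from Assumption \ref{as:g}. Part (b) holds because $p_{\theta,B}/p_0$ is bounded away from zero and infinity. Integrating the derivative above from $b$ to $B$ gives $\|\mu\|_n\lesssim\|f\|_\infty\mathsf d(B)$ for every bounded $f$. Applied to the entries of $g$, $\partial_\gamma g$, and $gg'$, this gives (c).
\end{proof}

\subsection{Integrating over the Base Parameter}
\begin{lemma}\label{lem:theta}
Let $\Xi_n(\theta)\in[0,1]$ be jointly measurable in $\theta$ and the data. If $\sup_\theta\sup_{\EE_{n,\theta}}\Xi_n(\theta)\to0$, then $\int\Xi_n(\theta)\,\Pi(d\theta|W^{(n)})\to0$ in probability.
\end{lemma}
\begin{proof}
Since $|\ell|\le2Rn$ on $K$, we have $\KL(\Pi_\theta\|\nu)\lesssim n$. The entropy inequality and Fernique's theorem give $E_\theta[B]_a\lesssim n$. By Assumption \ref{as:base}.3, the successive conditional densities under $f_\theta$ and $f_{\tilde\theta}$ have ratios within $e^{\pm2C|\theta-\tilde\theta|}$. Thus $|F_{\theta,z}-F_{\tilde\theta,z}|\lesssim|\theta-\tilde\theta|$.

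Let $\mathcal M(\theta)$ be the likelihood integrated over the prior of $B$. Jensen's inequality under $\Pi_\theta$ gives
\[
\log\frac{\mathcal M(\theta)}{\mathcal M(\tilde\theta)}\lesssim n|\theta-\tilde\theta|+n|\theta-\tilde\theta|^aE_\theta[B]_a\lesssim n^2|\theta-\tilde\theta|^a .
\]
Partition $\Theta$ into $O(n^{2d_\theta/a})$ nonrandom cells $\Theta_j$ of diameter at most $n^{-2/a}$, and discard those of prior mass zero. On each cell $\mathcal M$ varies by a bounded factor. So, for all data,
\[
\Pi(\theta\in\cdot\,|W^{(n)})\lesssim\sum_j\Pi_\Theta(\cdot|\Theta_j).
\]
For $\rho>0$ and large $n$, $\{\Xi_n(\theta)>\rho\}\subset\EE_{n,\theta}^c$ for every $\theta$. By Fubini's theorem and Lemma \ref{lem:event}, the expected posterior mass of $\{\theta:\Xi_n(\theta)>\rho\}$ is $O(n^{2d_\theta/a}\exp(-\frac14\log^2n))$, which tends to zero.
\end{proof}

\section{Proofs of the Results in Section \ref{sec:gp}}
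\subsection{Proof of Proposition \ref{prop:rate}}
Take $\FF=\{f\}$ and $\Lambda_0=\emptyset$. Let $\Xi_n(\theta)$ be the $\Pi_\theta$-probability of the event in the proposition. By Lemma \ref{lem:moments} and Markov's inequality, $\Xi_n(\theta)\lesssim1/C_n$ on $\EE_{n,\theta}$. Apply Lemma \ref{lem:theta}.\qed

\subsection{Proof of Theorem \ref{thm:gp}}
Step 1 reduces the claim to the conditional posteriors. Step 2 computes the effect of a shift of $B$. Step 3 deduces weak convergence, and Step 4 upgrades it to total variation.

\step1 If $\alpha_0$ or $\beta$ is at least $s$, lower it to a value just below $s$. This preserves \eqref{eq:cond}, so Appendix \ref{ap:lem} applies. By \eqref{eq:rates} and \eqref{eq:cond},
\begin{equation}\label{eq:small}
\kappa_n\log n+\eps_n=o(n^{-1/4}),\qquad\sqrt n\,L^{-\beta}\eps_n\to0 .
\end{equation}
Use \eqref{eq:approx} to choose $h\in\HH_0^{d_\gamma}$ with $\|h-\chi_\theta\|_\infty\lesssim L^{-\beta}$ and $\|h_j\|_\HH\lesssim\sqrt nL^{-\beta}$ for each $j$. Let $\FF$ consist of the entries of $h-\chi_\theta$ and the entries of $g$, $\partial_\gamma g$, and $gg'$ at $\gamma_0$. Let $\Lambda_0=\{\langle\cdot,h_j\rangle_\HH:j\le d_\gamma\}$.

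Fix $C_0$. Let $\Xi_n(\theta)$ be $\mathbf 1\{|\Delta_n|\le C_0\}$ times the total variation distance between $\NN(0,V_0^{-1})$ and the $\Pi_\theta$-law of $\sqrt n(\gamma_n-\hat\gamma_n)$. Total variation is convex and $\Delta_n$ is tight, so it suffices to verify the hypothesis of Lemma \ref{lem:theta} for each $C_0$. I therefore fix any sequence $\theta_n$ and any data sets in $\EE_{n,\theta_n}$ with $|\Delta_n|\le C_0$. Write $\pi_n=\Pi_{\theta_n}$. From now on only $B\sim\pi_n$ is random.

\step2 For $t\in\mathbb R^{d_\gamma}$, let $h_t=t'h/\sqrt n$, and let $\pi_n^t$ be the law of $B-h_t$. By the Cameron--Martin formula, the likelihood ratio of $\pi_n^t$ to $\pi_n$ is
\[
\frac{d\pi_n^t}{d\pi_n}(B)=\mathbf 1_K(B+h_t)\exp\Big\{\ell(B+h_t)-\ell(B)-\langle B,h_t\rangle_\HH-\tfrac12\|h_t\|_\HH^2\Big\}.
\]
Since $\|h_t\|_\infty=O(n^{-1/2})$ and $\sqrt n\eps_n^2\to0$, Lemma \ref{lem:compare}.2 shows that the indicator equals one with probability tending to one.

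For the prior terms, $\|h_t\|_\HH\lesssim L^{-\beta}\to0$. By \eqref{eq:decomp} and the choice of $\Lambda_0$,
\[
E_G|\langle B,h_j\rangle_\HH|\le\|h_j\|_\HH\big(1+\log n+\|e\|_\HH+\|b^*\|_\HH\big)\lesssim\|h_j\|_\HH\sqrt n\,\eps_n .
\]
Lemma \ref{lem:compare}.1 carries this bound over to $\pi_n$. Hence $E_{\pi_n}|\langle B,h_t\rangle_\HH|\lesssim\sqrt nL^{-\beta}\eps_n\to0$.

For the likelihood, $h$ is uniformly bounded, so
\[
\ell(B+h_t)-\ell(B)=\frac{t'}{\sqrt n}\sum_i\{h(x_i)-E_{B,i}h\}-\frac1{2n}\sum_i\Var_{B,i}(t'h)+O(n^{-1/2}).
\]
The average variance is $t'V_0^{-1}t+o(1)+O(\mathsf d(B))$. Also,
\begin{align*}
\frac1{\sqrt n}\sum_i\{h(x_i)-E_{B,i}h\}={}&-D_n+\frac{S(h-\chi_\theta)}{\sqrt n}\\
&-\frac1{\sqrt n}\sum_i(E_{B,i}-E_{b,i})(h-\chi_\theta).
\end{align*}
The second term on the right is $O(L^{-\beta}\log n)$. The third has expected norm $O(\sqrt nL^{-\beta}\eps_n)$ by Lemma \ref{lem:moments}. Both vanish. Altogether, with probability tending to one,
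\begin{equation}\label{eq:lan}
\log\frac{d\pi_n^t}{d\pi_n}=-t'D_n-\tfrac12t'V_0^{-1}t+o_{\pi_n}(1).
\end{equation}

\step3 A likelihood ratio has expectation at most one. Markov's inequality and \eqref{eq:lan}, with $t$ equal to each signed coordinate vector, show that $D_n$ is tight. Hence the log likelihood ratio in \eqref{eq:lan} is tight for every $t$.

By Le Cam's first lemma \citep[Lemma 6.4]{vdv}, three statements are equivalent: $Q_n$ is contiguous to $P_n$; every weak limit point of $dP_n/dQ_n$ under $Q_n$ is almost surely positive; every weak limit point of $dQ_n/dP_n$ under $P_n$ has mean one. Thus $\pi_n$ is contiguous to $\pi_n^{-t}$. Translation by $-h_t$ carries $(\pi_n,\pi_n^{-t})$ to $(\pi_n^t,\pi_n)$, so $\pi_n^t$ is contiguous to $\pi_n$. Every weak limit point $D$ of $D_n$ therefore satisfies $Ee^{-t'D}=\exp(t'V_0^{-1}t/2)$ for all $t$. This proves that $D_n$ converges weakly to $\NN(0,V_0^{-1})$.

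By Lemma \ref{lem:moments} and \eqref{eq:small}, $\pi_n$ concentrates on regular sets and $r_1,r_2=o_{\pi_n}(n^{-1/4})$. Since $T_n=D_n+\Delta_n$ is tight, Theorem \ref{thm:rep} gives
\begin{equation}\label{eq:weak}
\sqrt n(\gamma_n-\hat\gamma_n)\rightsquigarrow\NN(0,V_0^{-1})\quad\text{under }\pi_n .
\end{equation}
In addition, \eqref{eq:lan} and the identity $d_{TV}(\pi_n^t,\pi_n)=E_{\pi_n}(1-d\pi_n^t/d\pi_n)_+$ give
\begin{equation}\label{eq:shift}
\lim_nd_{TV}(\pi_n^t,\pi_n)=d_{TV}\big(\NN(-V_0^{-1}t,V_0^{-1}),\NN(0,V_0^{-1})\big)\lesssim|t| .
\end{equation}

\step4 Write $\gamma_n(B)$ for $\gamma_n(p_{\theta_n,B})$. Choose $\rho_n\to0$ with $\pi_n(\mathsf d(B)\le\rho_n)\to1$. For $B\in K$ with $\mathsf d(B)\le\rho_n$ and for $|t|\le1$, the densities $p_{\theta_n,B+h_t}$ form regular sets by Lemma \ref{lem:moments}. By the proof of Theorem \ref{thm:rep}, $\gamma_n(B+h_t)$ is the unique zero of $\bar\Psi$ in a shrinking ball, which can be chosen so that this zero is interior.

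The $t$-derivatives of $m$, $M$, and $\Sigma$ are $n^{-1/2}$ times covariances of bounded functions with $h$. Hence, uniformly,
\begin{align*}
\sqrt n\,\partial_t\bar\Psi&=\frac1n\sum_iM'\Sigma^{-1}\Cov_{B+h_t,i}(g,h)+O(\|m\|_n)\\
&=E[M_0'\Sigma_0^{-1}g(W,Z,\gamma_0)\chi_0']+o(1)=-I+o(1).
\end{align*}
By \eqref{eq:deriv} and the implicit function theorem, the map $\varphi_B(t)=\sqrt n\{\gamma_n(B+h_t)-\gamma_n(B)\}$ is continuously differentiable. Its derivative is $V_0^{-1}+o(1)$, uniformly in such $B$ and $t$.

Fix $\rho\in(0,1)$, and let $\tau$ be uniform on $\{|t|\le\rho\}$ and independent of $B$. For large $n$, $\varphi_B$ is injective and uniformly close to $t\mapsto V_0^{-1}t$, and its Jacobian determinant converges uniformly. By change of variables, the law of $\varphi_B(\tau)$ given $B$ converges in total variation to that of $V_0^{-1}\tau$, uniformly in such $B$. So the laws of
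\[
\sqrt n\{\gamma_n(B+h_\tau)-\hat\gamma_n\}\qquad\text{and}\qquad\sqrt n\{\gamma_n(B)-\hat\gamma_n\}+V_0^{-1}\tau
\]
are $o(1)$ apart in total variation.

By \eqref{eq:shift} and bounded convergence, the first law is within $O(\rho)+o(1)$ of the law of $\sqrt n\{\gamma_n(B)-\hat\gamma_n\}$. Convolution with a fixed absolutely continuous law turns weak convergence into convergence in total variation. So, by \eqref{eq:weak}, the second law converges in total variation to the convolution of $\NN(0,V_0^{-1})$ with the law of $V_0^{-1}\tau$. That convolution is within $O(\rho)$ of $\NN(0,V_0^{-1})$. Let $n\to\infty$ and then $\rho\to0$.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Step 1 constructs two models with the same data distribution and the same influence function. Step 2 shows that they can both satisfy \eqref{eq:bvm} only if $r_1=o_P(n^{-1/4})$. Steps 3 and 4 rule this out.

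\step1 There are two cases: (I) $s\le d_z$, and (II) $s>d_z$ and $\alpha_0\le s/2$. Let $z^{(1)}$ and $u^{(1)}$ denote first coordinates. Set $\omega=0$ in case (I), and
\[
\omega(z)=c_0\sum_{j\ge1}2^{-js/2}\cos(2^jz^{(1)})
\]
in case (II). This lacunary series lies in $C^{s/2}$. Here $u=w$. Let $\psi(u)=\sqrt2\cos(2\pi u^{(1)})$, let $Z$ be uniform, and let $p_0=e^b$ with
\[
b(u,z)=\omega(z)\psi(u)-\log\int e^{\omega(z)\psi(\tilde u)}d\tilde u .
\]
Take $c_0>0$ so small that $\|b\|_\infty<R$. Put $Y=\psi e^{-b}$, so that $E_{p_0}[Y|z]=0$, and let $\sigma^2(z)=E_{p_0}[Y^2|z]$. For $c\in\{0,1\}$, define
\[
g_c=Y-\gamma(1+cY),\qquad\Gamma=[-1/2,1/2].
\]
In both models $\gamma_0=0$, $m_0(z,\gamma)=-\gamma$, and $\chi_0=V_0^{-1}Y/\sigma^2$ with $V_0=E[\sigma^{-2}(Z)]$. Also $\Sigma_0(z,\gamma)=(1-c\gamma)^2\sigma^2(z)+\gamma^2$. The functions $b$ and $\chi_0$ are smooth functions of $(u,\omega(z))$. They are therefore infinitely differentiable in case (I) and belong to $C^{s/2}$ in case (II). So both models satisfy the assumptions with $\beta=\alpha_0$.

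I apply Appendix \ref{ap:lem} with $\FF=\{Y\}$ and $\Lambda_0=\emptyset$, replacing $\alpha_0$ by $3s/4$ in case (I) and by $s/2$ in case (II). Since $\alpha>d/6$, $L^{-2\alpha}\log^2n=o(n^{-1/4})$. Thus $\eps_n=o(n^{-1/4})$ in case (I), and $\eps_n\asymp n^{-1/4}$ in case (II). Write $\mu(z_i)=E_{B,i}Y$ and $h_\psi(z)=\int\psi(u)h(u,z)du$. Then $\Cov_{b,i}(Y,h)=h_\psi(z_i)$ and $b_\psi=\omega$, so \eqref{eq:taylor} reads
\begin{equation}\label{eq:mu}
\mu(z_i)=B_\psi(z_i)-\omega(z_i)+O(|B-b|_{2,i}^2),\qquad B\in K .
\end{equation}

\step2 Fix a design as in Appendix \ref{ap:lem}, and suppose that \eqref{eq:bvm} holds for both models. Let $\gamma^{(0)}$ and $\gamma^{(1)}$ be the two estimands, and put $\check\gamma=\gamma^{(1)}/(1-\gamma^{(1)})$. By Lemma \ref{lem:moments}, the posterior concentrates on sets that are regular for both models. On these sets each estimand tends to zero and solves its first-order condition.

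With $\Sigma_i(\gamma)=E_{B,i}(Y-\gamma)^2$, the condition for $c=0$ is $\bar\Psi_0(\gamma^{(0)})=0$, where
\[
\bar\Psi_0(\gamma)=-\frac1n\sum_i\frac{\mu(z_i)-\gamma}{\Sigma_i(\gamma)} .
\]
At $\gamma^{(1)}$ we have $g_1=(1-\gamma^{(1)})(Y-\check\gamma)$. So the condition for $c=1$ is
\[
\sum_i\frac{(1+\mu(z_i))(\mu(z_i)-\check\gamma)}{\Sigma_i(\check\gamma)}=0 .
\]
Writing $1+\mu=(1+\check\gamma)+(\mu-\check\gamma)$ turns this into
\[
(1+\check\gamma)\bar\Psi_0(\check\gamma)=\frac1n\sum_i\frac{(\mu(z_i)-\check\gamma)^2}{\Sigma_i(\check\gamma)} .
\]
By \eqref{eq:deriv}, $\bar\Psi_0(\check\gamma)=(V_0+o(1))(\check\gamma-\gamma^{(0)})$. Therefore
\begin{equation}\label{eq:order}
\check\gamma-\gamma^{(0)}\gtrsim\|\mu-\check\gamma\|_n^2\ge0 .
\end{equation}
Work under the joint law of the data and a posterior draw. By \eqref{eq:bvm}, $\gamma^{(1)}=O_P(n^{-1/2})$, so $\check\gamma=\gamma^{(1)}+O_P(1/n)$. Hence $\sqrt n(\check\gamma-\hat\gamma_n)$ and $\sqrt n(\gamma^{(0)}-\hat\gamma_n)$ have the same limit law. By \eqref{eq:order}, they are ordered with probability tending to one. The difference of their arctangents thus tends to zero in mean, and by tightness $\sqrt n(\check\gamma-\gamma^{(0)})=o_P(1)$. Now \eqref{eq:order} gives
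\begin{equation}\label{eq:nec}
\|\mu\|_n=o_P(n^{-1/4}).
\end{equation}
The next two steps show that, on $\EE_{n,\theta}$, $\|\mu\|_n\gtrsim n^{-1/4}$ with posterior probability tending to one. This contradicts \eqref{eq:nec}. So for almost every design at least one of the two models violates \eqref{eq:bvm}, and one of them does so on a non-null set.

\step3 Consider case (I), where $\kappa_n\ge n^{-1/4}$. Let $\zeta$ be smooth and supported in the unit ball, with $\zeta(0)=1$. The function $h(u,z)=\psi(u)\zeta(L(z-z_i))$ has $h_\psi(z_i)=1$. By scaling and Lemma \ref{lem:design}.1,
\[
\|h\|_A^2\lesssim L^{2s-d_z}+nL^{-d_z}\asymp\kappa_n^{-2}.
\]
Hence $\Var X_\psi(z_i)\gtrsim\kappa_n^2$ for every $i$, and $E_G\|B_\psi\|_n^2\gtrsim n^{-1/2}$.

For all $h\in\HH$, $\sum_ih_\psi(z_i)^2\lesssim\|h\|_A^2$. The covariance matrix of $(X_\psi(z_i))_{i\le n}$ therefore has bounded operator norm, and the Gaussian Poincar\'e inequality gives $\Var_G\|B_\psi\|_n\lesssim1/n$. As $G(K)\gtrsim1$, it follows that $E_{G_K}\|B_\psi\|_n\gtrsim n^{-1/4}$. By \eqref{eq:four} and \eqref{eq:mu}, $E_{G_K}\|\mu\|_n\gtrsim n^{-1/4}$ as well. Lemma \ref{lem:compare}.1 gives
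\[
E_\theta\big|\|\mu\|_n-E_{G_K}\|\mu\|_n\big|\lesssim\eps_n=o(n^{-1/4}),
\]
which proves the lower bound.

\step4 Consider case (II), where $\kappa_n\log n=o(n^{-1/4})$. Let $\tilde b=E_\theta B$. For each continuous linear $\lambda$, Lemma \ref{lem:compare}.1 and the bound $|E_{G_K}\lambda-\lambda(\hat b)|\lesssim\|\lambda\|_*$ give
\[
|\lambda(\tilde b-\hat b)|\lesssim n^{1/4}\|\lambda\|_* .
\]
By the Riesz representation theorem, $\tilde b-\hat b\in\HH$ and $\|\tilde b-\hat b\|_A\lesssim n^{1/4}$. Put $v=\tilde b-\xi$. Then $\|v-b^*\|_A\lesssim n^{1/4}$, and so $\|v_\psi\|_{H^s}\lesssim\|v\|_\HH\lesssim n^{1/4}$.

The numbers $|v-b|_{2,i}^2$ have average $O(n^{-1/2})$. By Lemma \ref{lem:design}.3, their maximum is $O(\kappa_n^2\sqrt n+n^{-1/2})=o(1)$. Their root mean square is therefore $o(n^{-1/4})$. By Lemmas \ref{lem:design}.3 and \ref{lem:lc}.2, $(B-\tilde b)_\psi(z_i)$ and $(B-\tilde b)^\circ(x)$ are centered and sub-Gaussian under $\Pi_\theta$, with scales $O(\kappa_n)$ and $O(L^{-\alpha})$. Inserting $B-b=(B-\tilde b)+\xi+(v-b)$ in \eqref{eq:mu} gives
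\[
E_\theta\|\mu-(v_\psi-\omega)\|_n\lesssim\kappa_n\log n+L^{-2\alpha}\log^2n+o(n^{-1/4})=o(n^{-1/4}).
\]
It remains to show that $\|v_\psi-\omega\|_n\gtrsim n^{-1/4}$.

Let $\zeta$ now be smooth and compactly supported in the interior of $\mathcal Z$, with $\int\zeta=1$. For $N$ a power of two, put $\zeta_N(z)=\zeta(z)\cos(Nz^{(1)})$. The Fourier transform of $\zeta$ decays faster than any power. Hence $\|\zeta_N\|_{H^{-s}(\mathbb R^{d_z})}\lesssim N^{-s}$ and $\int\zeta_N\omega=(c_0/2+o(1))N^{-s/2}$. For large $N$ and a constant $C$, this gives
\[
\|v_\psi-\omega\|_{L^2}\gtrsim\int\zeta_N(\omega-v_\psi)\ge\frac{c_0}3N^{-s/2}-CN^{-s}n^{1/4}.
\]
Take $N\in[C_1L,2C_1L)$ with $C_1$ large and fixed. Then $\|v_\psi-\omega\|_{L^2}\gtrsim n^{-1/4}$.

Finally, for a fixed $C_2$, let $\tilde\omega$ be the partial sum of $\omega$ over $2^j\le C_2L$. Then $\|\omega-\tilde\omega\|_\infty\lesssim C_2^{-s/2}n^{-1/4}$ and $\|\tilde\omega\|_{H^s}\lesssim C_2^{s/2}n^{1/4}$. Lemma \ref{lem:design}.2, applied to $v_\psi-\tilde\omega$, yields
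\[
\|v_\psi-\omega\|_{L^2}\lesssim\|v_\psi-\omega\|_n+C_2^{-s/2}n^{-1/4}+o(n^{-1/4}),
\]
with an implied constant free of $C_2$. Choosing $C_2$ large gives $\|v_\psi-\omega\|_n\gtrsim n^{-1/4}$.\qed

\end{document}
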